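# CAPABILITY LOSS WITHOUT SHARED PARAMETERS: LOWER BOUNDS FOR TABULAR SELF-TRAINING WITH RETRIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent trained on its own successes can lose the ability to recover from errors. A recent analysis attributes this loss to interference through shared parameters. We show that, with finite batches and states that can be revisited, it occurs with no sharing at all. Our policies are two-action lookup tables, and each entry is updated from its old value and the actions observed at its own state. For **every** fixed rule of this kind that ever changes a non-deterministic entry, we construct an MDP with $O(m\log(1/\delta))$ states, where the constant depends on the rule. In this MDP, training once on any number $k\in\{1,\dots,m\}$ of the policy's own successful episodes lowers its success rate from at least $1-\delta$ to at most $\delta$, with probability at least $1-\delta^k$. For behavior cloning this size is optimal: in every two-action MDP with $n$ states, cloning $k$ successes lowers the expected log success rate by at most $42n/k$. Under repeated cloning the loss can be permanent while nominal success rises to one, even if a fixed buffer of the initial policy's recoveries is replayed in every generation.

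## 1 INTRODUCTION

Many self-improving agents collect rollouts, keep the successful ones, and imitate them. With infinite data and a tabular policy this is safe, because exact success conditioning lowers the value of no state (Russo, 2026). Yet Anonymous (2027) report that robot policies trained this way lose error recovery while their nominal success rises, and call this *silent erosion*.

They explain the effect with a logistic policy that takes one expected gradient step per generation in an acyclic MDP. In that model, erosion needs an improvement signal, overlapping features, and data weights that depend on the policy. Recovery is protected once its share of the data passes a threshold, which vanishes with the overlap. We ask how far these conclusions extend when batches are finite and the agent can retry an action.

Retries change the effect of imitation. Consider a state where action 0 leaves by the left exit. Action 1 leaves by the right exit with probability $1/2$ and otherwise returns to the state. The uniform policy exits right with probability $1/3$. Now clone one of its episodes. An episode that exited right contains only action 1, so its clone always exits right. These episodes alone give the clone a mean right-exit probability of $1/3$. Episodes that tried action 1 before exiting left add a positive amount. Thus the clone is *biased*, although its data came from the policy itself.

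One might hope to remove the bias with a smaller step, a penalty, or a minimum visit count. We prove that no fixed per-state rule removes it in every environment, unless the rule never learns. We then amplify any bias into almost total loss. Our contributions are:

- **A lower bound for every per-state rule.** One generation of training on up to $m$ successes can destroy a mastered skill with $O(m\log(1/\delta))$ states (Theorem 1). This needs none of the three conditions above.
- **Silent erosion in a lookup table.** Under recursive cloning, the loss can be permanent and hidden by rising nominal success, at any share of replayed seed recoveries (Theorem 2).
- **A matching guarantee.** The worst-case expected loss of log success for cloning is $\Theta(n/k)$ once $n/k$ exceeds a constant, with no horizon or logarithmic factors (Theorem 3, Corollary 1).

## 2 THEORETICAL ANALYSIS

### 2.1 PRELIMINARIES

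All proofs are in Appendix A. Logarithms are natural unless marked.

**Environments and policies.** An MDP has a finite set $\mathcal S$ of nonterminal states, actions $\{0,1\}$, a start state, a goal $s_G$, and a failure sink $s_F$. A *table* $\pi$ stores the probability $\pi(s)$ of action 1 at each state. We write $V^\pi(s)$ for the probability of reaching $s_G$ from $s$, and $J(\pi)$ for this probability from the start. The initial table $\pi_0$ is the *seed*.

**Training.** Given a list of episodes, let $w_s$ be the word of actions taken at $s$, in order.

**Definition 1** (Local rule). *A local rule $F$ maps an entry $x\in[0,1]$ and a finite binary word $w$ to a possibly random entry $F(x,w)\in[0,1]$, with $F(x,\varnothing)=x$. Training replaces $\pi(s)$ by $F(\pi(s),w_s)$, with independent randomness at each state. The rule is* active *if $\Pr(F(x,w)\ne x)>0$ for some $x\in(0,1)$ and some $w$.*

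*Cloning* returns the frequency $\bar w$ of action 1 in a nonempty word. *Damped cloning* returns $(1-\lambda_{|w|})x+\lambda_{|w|}\bar w$ for fixed weights $\lambda_i\in[0,1]$. It includes pseudo-counts, averaging with the old table, and ignoring states with few visits. Gradient steps on a tabular logit and per-state KL-penalized fits are also local rules.

### 2.2 FROM RETRIES TO BIAS

Fix an active rule $F$ and an entry $x\in(0,1)$ that it can change. In this subsection and the next, the seed has entry $x$ at every state.

**Definition 2** (Gadget). *A gadget is a finite MDP with a start state and two exits, 0 and 1, in which every table exits almost surely. A* crossing *is one episode of the seed. Let $\mu$ be the seed's probability of exit 1, and let $M_1$ be that probability after training on one crossing. The gadget is* biased *if $\mathbb EM_1\ne\mu$.*

**Lemma 1** (No unbiased rule). *Every active local rule has a biased gadget.*

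No single gadget serves for all rules. For example, copying the last observed action removes the bias in the introduction's example. The proof therefore assumes that all gadgets are unbiased and combines them in series and in retry loops. The resulting moment identities force the rule to be inactive.

### 2.3 FROM BIAS TO LOST COMPETENCE

We use the gadget to make the steps of a random walk that drifts slightly toward the goal. Each level of the walk holds many copies of the gadget, so a visited copy is usually crossed only once. The accumulated bias then reverses the drift.

**Lemma 2** (Drift reversal). *There are constants $\kappa,C_1,L_0>0$, depending only on $F$, with the following property. For all integers $j\ge0$ and $L\ge L_0$, there is an MDP with at most $C_12^jL$ states, built from gadget copies, in which $J(\pi_0)\ge1-e^{-\kappa L}$. If $2^j\le k<2^{j+1}$ and $\pi_1$ is trained on $k$ independent successful seed episodes, then*

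$$\Pr\big(J(\pi_1)\le e^{-\kappa L}\big)\ge1-e^{-\kappa kL}.$$

*With the same probability, the bound on $J$ holds simultaneously for all tables that agree with $\pi_1$ on every copy crossed at most once in the data.*

Placing one such MDP for each $j$ in series handles all batch sizes together.

**Theorem 1** (Collapse in one generation). *For every active local rule $F$ there is a constant $C_F$ with the following property. For every integer $m\ge1$ and every $\delta\in(0,1/2]$, there is an MDP with at most $C_F\,m\log(1/\delta)$ states and a seed with $J(\pi_0)\ge1-\delta$ such that, for each $k\in\{1,\dots,m\}$, the table $\pi_1$ trained on $k$ independent successful seed episodes satisfies*

$$\Pr\big(J(\pi_1)\le\delta\big)\ge1-\delta^k. \tag{1}$$

With no data the skill is kept exactly, and with any amount from 1 to $m$ it is lost with high probability. The table shares no parameters, and the teacher is the fixed seed. The success filter is also inessential. All $k$ unfiltered episodes succeed with probability at least $1-k\delta$, so unfiltered training collapses with probability at least $1-(k+1)\delta$.

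### 2.4 SILENT EROSION IN THE CLOSED LOOP

Add a nominal state $s_0$ in front of a recovery MDP whose start is $s_p$. At $s_0$, action 1 reaches the goal. Action 0 is an error, which leads to $s_F$ with probability $3/4$ and to $s_p$ otherwise. The seed errs with probability $1/2$. Let $J_{\rm nom}$ and $J_{\rm rec}$ be the success rates from $s_0$ and $s_p$.

Generation $g$ runs $\pi_g$ from $s_0$ until it has $N$ successes. It adds a fixed buffer of $B$ successful seed episodes from $s_p$, drawn independently once at the outset. Cloning these data, starting from $\pi_g$, gives $\pi_{g+1}$.

**Theorem 2** (Permanent silent erosion). *For all $N\ge1$, $B\ge0$ and $\delta\in(0,1/2]$, there is a recovery MDP with $O\big((N+B)\log((N+1)/\delta)\big)$ states and a seed such that, with probability at least $1-\delta-2e^{-N/50}$,*

| | $g=0$ | $g=1$ | every $g\ge2$ |
|---|---|---|---|
| $J_{\rm nom}(\pi_g)$ | $\le5/8$ | $\ge7/10$ | $=1$ |
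| $J_{\rm rec}(\pi_g)$ | $\ge1-\delta$ | $\le\delta$ | $\le\delta$ |

The first generation destroys recovery. The filter then rejects the episodes that contain an error, so the policy stops erring and never collects recovery data again. The buffer's share $B/(N+B)$ can be arbitrarily close to one. Hence no threshold on the share of replayed seed recoveries guarantees protection in all MDPs.

## 3 CAPABILITY-PRESERVING TRAINING

For cloning, protection is governed by the number of episodes per state.

**Theorem 3** (Horizon-free retention). *Take any two-action MDP and any seed with $J(\pi_0)>0$. Let $\pi_1$ clone $k\ge1$ independent successful seed episodes, with arbitrary entries at unvisited states. Then*

$$\mathbb E\log\frac{J(\pi_0)}{J(\pi_1)}\le\frac{42\,|\mathcal S|}{k}. \tag{2}$$

Let $\mathcal L_F(n,k)$ be the supremum of the left side of (2) when $\pi_1$ is trained by $F$, over all MDPs with at most $n$ states and all seeds with $J(\pi_0)>0$.

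**Corollary 1** (The exact order). *For every active local rule $F$ and every $n\ge3C_Fk$, we have $\mathcal L_F(n,k)\ge n/(4C_Fk)$. For cloning, $\mathcal L_F(n,k)=\Theta(n/k)$ in this range.*

Theorem 3 does not use the seed's entries at unvisited states. In the worst case, therefore, *keeping* a mastered skill under an active local rule takes as many episodes, up to a rule-dependent constant, as cloning it from scratch.

Two safe cases show why Theorem 1 involves both cycles and updates at many states.

**Proposition 1** (Safe cases). *Train on $k$ independent successful seed episodes. Then $\mathbb EJ(\pi_1)\ge J(\pi_0)$ in each of the following cases.*

*(a) The MDP is acyclic and the rule is damped cloning.*

*(b) The MDP is arbitrary and only one state, fixed in advance, is updated. Its entry becomes the last action taken there in the first episode that visits it, if there is one.*

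Copying the last action is thus safe at any one state. By Theorem 1, doing so at all states together can be catastrophic.

*Remark 1 (Scope).* The rule is fixed before the MDP is chosen. The constant $C_F$ is not explicit and may be very large for cautious rules. Step sizes or thresholds tuned to $|\mathcal S|$ are not covered, nor are rules that pass information between states through a critic. The seed is stochastic, and the replayed data are its own episodes. These worst-case results do not contradict the theorem of Anonymous (2027) within its model, and they make no claim about the cause of the reported robot results.

## 4 RELATED WORK

Exact success conditioning improves a tabular policy (Russo, 2026) and, under regularity assumptions, converges to the best policy supported by the seed (Štrupl et al., 2022; Brun & Sun, 2026). Theorem 1 shows that this monotonicity can fail almost completely with finite batches. Forgetting caused by a learner's own data has been observed in language models (Shen et al., 2026), and sampling error contributes to model collapse over generations (Shumailov et al., 2024). Our loss takes one generation.

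The closest precedent for Lemma 1 is Grünewälder & Obermayer (2011); see also Mannor et al. (2004). They show that plug-in value estimates are unbiased in acyclic chains and typically biased in cyclic ones, and they rule out unbiased plug-in estimators on specific small chains. Their estimators do not know the true parameters. Our rules start from the true policy, so doing nothing is unbiased, and we show that no active local rule is. Proposition 1(a) combines their acyclic phenomenon with Russo's improvement inequality.

The imitation lower bounds of Rajaraman et al. (2020) rest on the learner's ignorance at unvisited states. Our learner is already correct there. Foster et al. (2024) bound the additive error of cloning stationary tables from unfiltered demonstrations, with logarithmic factors. Theorem 3 is multiplicative, has no such factors, and applies to filtered data. Its proof adapts the mutual-information method of Xu & Raginsky (2017) and Bu et al. (2020). Lemma 2 uses the potential of a random walk in a random environment (Solomon, 1975). Baseline bootstrapping (Laroche et al., 2019) uses a count threshold that depends on the problem size, and so falls outside Theorem 1.

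## 5 CONCLUSION

Finite batches and retries are enough for a lookup table to lose a mastered skill by imitating its own successes. Every fixed active local rule is vulnerable, and for cloning the worst-case loss of log success has order $|\mathcal S|/k$ once this ratio is large. A general protection guarantee for these learners must therefore account for the number of recovery episodes as well as their share.

## A THEORY: PROOFS

### A.1 Proof of Lemma 1

Suppose that no gadget is biased. For a gadget $\Gamma$, let $Y_1,Y_2\in\{0,1\}$ be the exits of two independent crossings. Let $M_1$ and $M_2$ be the probabilities of exit 1 after training on the first crossing and on both, respectively. Put

$$A=\mathbb E[Y_1M_1]-\mu^2,\qquad W=\mathbb E[M_1^2]-\mu^2,\qquad T=\mathbb E[Y_1M_1^2]-\mathbb E[Y_1Y_2M_2].$$

Since $\mathbb EM_1=\mu$, the quantity $W$ is the variance of $M_1$.

**Step 1: a gadget with $W>0$.** Let $\Gamma_0$ have one state, at which action $a$ leads to exit $a$ with probability $1/2$ and otherwise returns. Its probability of exit 1 equals its table entry. Every nonempty word occurs as a crossing with positive probability. Since $F$ is active, $W_0>0$.

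**Step 2: retries.** Form $\Gamma_r$ from $\Gamma$ by redirecting exit 1 to the start with probability $r<1/2$. If a table has exit probability $M$ in $\Gamma$, its exit probability in $\Gamma_r$ is

$$\phi(M)=\frac{(1-r)M}{1-rM}=M-rM(1-M)+O(r^2),$$

uniformly in $M\in[0,1]$. A crossing of $\Gamma_r$ continues after its first crossing of $\Gamma$ with probability $rY_1$. It contains more than two crossings with probability at most $r^2$. Because $\Gamma_r$ is unbiased,

$$\phi(\mu)=\mathbb E\big[(1-rY_1)\phi(M_1)+rY_1\phi(M_2)\big]+O(r^2).$$

Comparing coefficients of $r$ gives, for every gadget,

$$\mathbb E[Y_1M_2]=\mathbb E[Y_1M_1]-W. \tag{3}$$

**Step 3: series.** Form $\Gamma\wedge\Gamma'$ from disjoint gadgets by joining exit 1 of $\Gamma$ to the start of $\Gamma'$ and merging the two exits 0. Exit probabilities multiply, and $\Gamma'$ is crossed once for each exit 1 of $\Gamma$. Use primes for $\Gamma'$ and the superscript $\wedge$ for the combined gadget. Conditioning on the crossings of $\Gamma$ gives

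$$\begin{aligned}
\mathbb E[Y_1M_1]^\wedge&=\mathbb E[Y_1M_1]\,(A'+\mu'^2),\\
W^\wedge&=W\mu'^2+\mathbb E[Y_1M_1^2]\,W',\\
\mathbb E[Y_1M_2]^\wedge&=\mathbb E[Y_1(1-Y_2)M_2]\,\mathbb E[Y_1'M_1']+\mathbb E[Y_1Y_2M_2]\,\mathbb E[Y_1'M_2']\\
&=\mathbb E[Y_1M_2]\,(A'+\mu'^2)-\mathbb E[Y_1Y_2M_2]\,W'.
\end{aligned}$$

The last equality uses (3) for $\Gamma'$. Substitute these formulas into (3) for $\Gamma\wedge\Gamma'$, and use (3) for $\Gamma$. For all pairs of gadgets, this yields

$$WA'=TW'. \tag{4}$$

**Step 4: $A$ and $T$ vanish.** Taking $\Gamma=\Gamma_0$ in (4) shows that $A'=\theta W'$ for every gadget, where $\theta=T_0/W_0$. Now place in front of $\Gamma_0$ a gadget that chooses its exit by a fair coin, whatever the action. By Step 3, this divides $A_0$ by 4 and $W_0$ by 8. Hence $\theta W_0/4=\theta W_0/8$, so $\theta=0$ and $A=0$ for every gadget. Taking $\Gamma'=\Gamma_0$ in (4) then gives $T=0$ for every gadget.

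**Step 5: contradiction.** The identity $A=0$ for $\Gamma_r$ reads

$$\phi(\mu)^2=(1-r)\,\mathbb E[Y_1\phi(M_1)]+r\,\mathbb E[Y_1Y_2M_2]+O(r^2).$$

Using $\mathbb E[Y_1M_1]=\mu^2$ and comparing coefficients of $r$, we get

$$2\mu^3=\mathbb E[Y_1M_1^2]+\mathbb E[Y_1Y_2M_2].$$

Since $T=0$, it follows that $\mathbb E[Y_1M_1^2]=\mu^3$, and therefore $\mathbb E[Y_1(M_1-\mu)^2]=0$. Applying this to the gadget with its exits swapped gives $\mathbb E[(1-Y_1)(M_1-\mu)^2]=0$. Thus $W=0$ for every gadget, contradicting Step 1. □

### A.2 Proof of Lemma 2

**Construction.** Take a biased gadget. After swapping its exits if needed, $\mathbb EM_1=\mu-8b$ for some $b\in(0,1/8]$. Set

$$v=\frac{b^2}{200},\qquad p=\frac12+v,\qquad \rho=\frac{1-p}{p},\qquad K=2^{j+1}\Big\lceil\frac1{vb}\Big\rceil.$$

Then $4v\le\log(1/\rho)\le5v$ and $1-\rho\ge2v$. For $2^j\le k<2^{j+1}$, the number $t=k/(vK)$ lies in $[b/4,b]$.

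The MDP has levels $-L,\dots,L+1$. It starts at level 0, fails at $-L$, and succeeds at $L+1$. Each move goes up or down by one level.

- At a level $-L<i\le0$, it moves up with probability $p$, whatever the action.
- Each level $1\le i\le L$ has its own $K$ copies of the gadget, and the environment selects one uniformly. After exit $y$, it moves up with probability $p+(y-\mu)/8$.

There are at most $C_12^jL$ states. Under the seed, every level moves up with probability $p$, so $J(\pi_0)\ge1-\rho^L\ge1-e^{-4vL}$.

**Free episodes.** First extend the levels to $-\infty$ and run $k$ independent seed episodes until they reach $L+1$. Successful episodes are these free episodes conditioned on avoiding $-L$. We impose that conditioning at the end.

Attach to each crossing an independent outcome of training on that crossing alone, with exit probability $M$. If a copy is crossed exactly once, use this outcome as its trained table. This does not change the law of training. For each copy define

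$$\Delta=\begin{cases}0&\text{if it is not crossed},\\ (M-\mu)/8&\text{if it is crossed once},\\ 1/8&\text{if it is crossed more than once}.\end{cases}$$

Let $z_i$ be the average of $\Delta$ over level $i$, and let $n_i$ be the number of crossings there. Then $|z_i|\le\min\{1/8,\ n_i/(8K)\}$. Every table covered by the lemma moves up from level $i$ with probability at most $p+z_i$. Put

$$f(y)=\log\frac{1-y}{y},\qquad \Psi=\sum_{i=1}^Lf(p+z_i).$$

For a table with up-probabilities $p_i$, define $r_0=1$ and $r_i/r_{i-1}=(1-p_i)/p_i$. Then $r_i=\rho^i$ for $i<0$, and $r_L\ge e^\Psi$ because $f$ is decreasing. The gambler's ruin formula gives

$$J=\frac{\sum_{i=-L}^{-1}r_i}{\sum_{i=-L}^{L}r_i}\le\frac{\rho^{-L}e^{-\Psi}}{1-\rho}\le\frac{e^{5vL-\Psi}}{2v}. \tag{5}$$

**The mean of $\Psi$.** A copy crossed $d$ times satisfies

$$\Delta\le\sum_{\text{its crossings}}\frac{M-\mu}{8}+\frac{d(d-1)}4.$$

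This is an equality for $d\le1$, and for $d\ge2$ it follows from $(1+d)/8\le d(d-1)/4$. Each term $(M-\mu)/8$ has mean $-b$, and whether a crossing occurs is decided before it is made. By Wald's identity, the sum of these terms over level $i$ has mean $-b\,\mathbb En_i$.

The selected copies are uniform and independent of the walk on levels. Hence the sum of $d(d-1)$ over level $i$ has mean $\mathbb E[n_i(n_i-1)]/K$, and

$$\mathbb Ez_i\le-\frac{b\,\mathbb En_i}{K}+\frac{\mathbb En_i^2}{4K^2}.$$

On $[1/4,3/4]$ we have $|f'|\le6$ and $|f''|\le16$. Thus $f(1/2+z)\ge-4z-8z^2$ for $|z|\le1/4$. Taking $z=v+z_i$ and using $z^2\le2v^2+2z_i^2$ gives

$$\mathbb Ef(p+z_i)\ge-6v+\frac{4b\,\mathbb En_i}{K}-\frac{5\,\mathbb En_i^2}{4K^2}.$$

In one free episode, the number of visits to level $i$ is geometric on $\{1,2,\dots\}$ with mean $(1-\rho^{L+1-i})/(2v)$. Consequently $\mathbb En_i^2\le k^2/(2v^2)$. For $L\ge1/(2v)$ we also have $\sum_i\mathbb En_i\ge kL/(4v)$. Therefore

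$$\mathbb E\Psi\ge L\Big(-6v+bt-\frac58t^2\Big)\ge L\Big(-6v+\frac{b^2}5\Big)=34vL,$$

where the second inequality uses $t\in[b/4,b]$.

**Concentration.** Cut each free episode at its first visits to levels $1,\dots,L+1$. Together with their attached training outcomes, these $k(L+1)$ pieces are independent and determine $\Psi$. The number $\ell$ of level moves in a piece is a first-passage time of the $p$-biased walk. It has a finite exponential moment, and its law depends only on $v$.

Replacing a piece of length $\ell$ by one of length $\ell'$ affects at most $\ell+\ell'$ copies. It changes each affected $\Delta$ by at most $1/4$, so it changes $K\Psi$ by at most $2(\ell+\ell')$.

Reveal the pieces one at a time. Each increment $X$ of the Doob martingale of $K\Psi$ then satisfies $|X|\le U:=2(\ell+\mathbb E\ell)$, where $\ell$ is independent of the earlier pieces. Hence there are $\lambda_0,\Lambda>0$, depending only on $v$, such that

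$$\mathbb E[e^{-\lambda X}\mid\text{earlier pieces}]\le1+\tfrac12\lambda^2\,\mathbb E[U^2e^{\lambda U}]\le e^{\Lambda\lambda^2}\qquad(0<\lambda\le\lambda_0).$$

Take $\lambda=\min\{\lambda_0,1/\Lambda\}$. Since $vK\ge k$, Markov's inequality gives

$$\Pr(\Psi<10vL)\le\exp\big(-24\lambda vKL+2\Lambda\lambda^2kL\big)\le e^{-22\lambda kL}.$$

**Conditioning on success.** Choose $L_0\ge1/(2v)$ large enough, depending only on $F$, for the following estimates. All free episodes avoid $-L$ with probability at least $(1-\rho^L)^k\ge2^{-k}$. Conditional on this event, $\Psi<10vL$ has probability at most $2^ke^{-22\lambda kL}\le e^{-\lambda kL}$. When $\Psi\ge10vL$, (5) gives $J\le e^{-5vL}/(2v)\le e^{-4vL}$. The lemma follows with $\kappa=\min\{\lambda,4v\}$. □

### A.3 Proof of Theorem 1

Let $h=\lfloor\log_2m\rfloor$ and $L=\lceil\max\{L_0,\kappa^{-1}\log(2/\delta)\}\rceil$. For $j=0,\dots,h$, take the MDP of Lemma 2 with parameters $j$ and $(h-j+1)L$. Join these stages in series, with the goal of each leading to the start of the next. The number of states is at most

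$$C_1L\sum_{j=0}^h2^j(h-j+1)\le4C_1mL\le C_F\,m\log(1/\delta).$$

The seed fails with probability at most $\sum_{i\ge1}(\delta/2)^i\le\delta$.

Given $k$, let $j=\lfloor\log_2k\rfloor$. By the Markov property, the portions of the $k$ successful episodes inside stage $j$ are independent successful episodes of that stage. By Lemma 2, the trained table passes this stage with probability at most $\delta$, except on an event of probability at most $\delta^k$. Overall success requires passing the stage, which proves (1). The last assertion of Lemma 2 carries over unchanged. □

### A.4 Proof of Theorem 2

Apply Theorem 1 to cloning, with $m=N+B$ and $\delta'=\delta/(N+1)\le1/4$ in place of $\delta$. Write $q=J_{\rm rec}(\pi_0)\ge1-\delta'$. Then $J_{\rm nom}(\pi_0)=1/2+q/8\le5/8$.

Each retained seed episode contains an error with probability $q/(4+q)\in[3/19,1/5]$. Let $k$ be the number that do. We have $\Pr(k=0)\le(16/19)^N\le e^{-N/50}$, and Hoeffding's inequality gives $\Pr(k>3N/10)\le e^{-N/50}$. Outside these events, $J_{\rm nom}(\pi_1)\ge1-k/N\ge7/10$.

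Given $k$, the recovery segments and the buffer are $k+B\in[1,m]$ independent successful seed episodes from $s_p$. With probability at least $1-\delta'$, we therefore have $J_{\rm rec}\le\delta'$ for every table that agrees with $\pi_1$ on the copies crossed at most once in these data. Call such tables *damaged*.

On this event, a retained episode of $\pi_1$ contains an error with probability at most $(0.3\,\delta'/4)/0.7\le\delta'$. With probability at least $1-N\delta'$, none does. Then $\pi_2(s_0)=1$, and all later self-generated episodes go directly to the goal.

In that case, recovery entries after $\pi_1$ are refitted only to the buffer. A copy that was crossed at most once in the first training set receives either no data or the same crossing again, so cloning leaves it unchanged. All later tables are damaged. The exceptional probabilities sum to at most $\delta+2e^{-N/50}$. □

### A.5 Proof of Theorem 3

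Let $P_\pi$ be the law of an episode under $\pi$, and let $P^+$ be $P_{\pi_0}$ conditioned on success. Under $P^+$, an episode is a time-homogeneous absorbing Markov chain. Its action law is

$$p_{sa}=\pi_0(a\mid s)\,Q(s,a)/V^{\pi_0}(s), \tag{6}$$

where $Q(s,a)$ is the seed's success probability after taking $a$ at $s$.

Let the data be $\mathcal D=(\tau_1,\dots,\tau_k)$, with visit counts $n_s$ and action frequencies $\hat p_{sa}$. Define a summary $Z$ that records which states are unvisited and, for each visited state,

$$j_s=\lceil\log_2n_s\rceil,\qquad u_{sa}=\Big\lfloor\sqrt{2^{j_s}\hat p_{sa}}\Big\rfloor\quad(a=0,1).$$

For an unvisited state, give $j_s$ a special symbol. A pair $(s,a)$ occurs in the data exactly when $s$ is visited and $u_{sa}\ge1$.

**Step 1: reduction to entropy.** Let $R_Z$ be the conditional law of $\tau_1$ given $Z$. It is supported on successful episodes that use only pairs occurring in $\mathcal D$. Jensen's inequality gives $\log(1/J(\pi_1))\le\mathrm{KL}(R_Z\Vert P_{\pi_1})$. Expanding the likelihood ratio yields

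$$\log\frac{J(\pi_0)}{J(\pi_1)}\le\mathrm{KL}(R_Z\Vert P^+)+\mathbb E_{\tau\sim R_Z}\sum_t\log\frac{\pi_0(a_t\mid s_t)}{\hat p_{s_ta_t}}. \tag{7}$$

The first term has mean $I(\tau_1;Z)$. The episodes are independent and $Z$ is symmetric in them, so $k\,I(\tau_1;Z)\le I(\mathcal D;Z)=H(Z)$.

For the second term, let $\mathcal D'$ be a conditionally independent copy of $\mathcal D$ given $Z$. By symmetry, the term is $1/k$ times the conditional mean of

$$\sum_{s,a}n_s'\hat p'_{sa}\log\frac{\pi_0(a\mid s)}{\hat p_{sa}}\le\sum_sn_s'\,\mathrm{KL}(\hat p'_s\Vert\hat p_s)\le\sum_{s,a}2^{j_s}\frac{(\hat p'_{sa}-\hat p_{sa})^2}{\hat p_{sa}}.$$

All sums are over states and pairs that occur. The two bounds use Gibbs' inequality and $\mathrm{KL}\le\chi^2$.

The numbers $y=(2^{j_s}\hat p_{sa})^{1/2}$ and $y'=(2^{j_s}\hat p'_{sa})^{1/2}$ both lie in $[u_{sa},u_{sa}+1)$, with $u_{sa}\ge1$. Each summand on the right is therefore $(y'-y)^2(1+y'/y)^2\le9$. Hence

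$$\mathbb E\log\frac{J(\pi_0)}{J(\pi_1)}\le\frac{H(Z)+18|\mathcal S|}{k}. \tag{8}$$

**Step 2: entropy of the scale.** Fix a state $s$ that a successful episode visits with probability $h>0$; other states contribute no entropy. Let $\xi>0$ be the probability under $P^+$ that a visit to $s$ is the last one. The number $\beta$ of episodes visiting $s$ is $\mathrm{Bin}(k,h)$. Given $\beta$, the count $n_s$ is a sum of $\beta$ independent geometric variables with mean $1/\xi$.

Put $\nu=(1+kh)/\xi$, so that $\mathbb En_s\le\nu$. For $\beta\ge1$ and every positive integer $y$,

$$\Pr(n_s\le y\mid\beta)=\Pr\big(\mathrm{Bin}(y,\xi)\ge\beta\mid\beta\big)\le y\xi/\beta.$$

Also, since $1/\beta\le2/(\beta+1)$ for $\beta\ge1$,

$$\mathbb E[\mathbf 1_{\beta\ge1}/\beta]\le\min\{1,2/(kh)\}\le3/(1+kh).$$

These bounds and Markov's inequality show that $q_j=\Pr(j_s=j)$ satisfies $q_j\le\min\{3\cdot2^j/\nu,\ 2\nu/2^j\}$. Summing two geometric series gives

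$$\sum_{j\ge0}\sqrt{q_j}\le\frac{\sqrt3+\sqrt2}{1-2^{-1/2}}<11. \tag{9}$$

Since $q\log(1/q)\le\sqrt q$, we obtain $H(j_s)\le12$, including the special symbol.

**Step 3: entropy of the frequencies.** Fix $a$ with $p_{sa}>0$; otherwise $u_{sa}=0$. The actions at successive visits to $s$ can be realized as the first $n_s$ terms of an infinite i.i.d. sequence with law (6). Let $X_t$ be the number of occurrences of $a$ in its first $t$ terms, minus $tp_{sa}$. By Doob's inequality,

$$X_j^*=\frac{\max_{t\le2^j}|X_t|}{\sqrt{2^jp_{sa}}}\qquad\text{satisfies}\qquad\mathbb E(X_j^*)^2\le4.$$

On the event $j_s=j$ we have $2^{j-1}<n_s\le2^j$, so

$$\Big|\sqrt{2^j\hat p_{sa}}-\sqrt{2^jp_{sa}}\Big|\le\frac{2^{j/2}|\hat p_{sa}-p_{sa}|}{\sqrt{p_{sa}}}\le2X_j^*.$$

Define the integer $d=u_{sa}-\lfloor(2^{j_s}p_{sa})^{1/2}\rfloor$, with $d=0$ if $s$ is unvisited. Cauchy–Schwarz and (9) give

$$\mathbb E|d|\le1+2\sum_j\mathbb E[X_j^*\mathbf 1_{j_s=j}]\le1+4\sum_j\sqrt{q_j}\le45.$$

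Comparing with the law on the integers proportional to $e^{-|i|/45}$ gives $H(d)\le1+\log91<6$.

The variable $j_s$ and the two offsets $d$ determine the summary at $s$. Thus $H(Z)\le24|\mathcal S|$, and (8) proves (2). □

### A.6 Proof of Corollary 1

Apply Theorem 1 with $m=k$ and $\delta=\exp(-n/(C_Fk))\le e^{-3}$. Since $\log(1/J(\pi_1))\ge0$, its mean is at least $\frac12\log(1/\delta)$. Also $\log(1/J(\pi_0))\le\log2\le\frac14\log(1/\delta)$. Subtracting gives the lower bound. Theorem 3 gives the upper bound for cloning. □

### A.7 Proof of Proposition 1

**(a)** Order the states so that all transitions go forward. Let $\mathcal F_s$ contain the actions and transitions in the data at states before $s$. It determines which episodes visit $s$, and given $\mathcal F_s$ their actions there are i.i.d. with law (6).

We show by backward induction that $\mathbb E[V^{\pi_1}(s)\mid\mathcal F_s]\ge V^{\pi_0}(s)$. This is trivial at terminal states and when $V^{\pi_0}(s)=0$. Otherwise, $\pi_1(s)$ is $\mathcal F_{s'}$-measurable for each successor $s'$. The Bellman equation and the induction hypothesis then give

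$$\mathbb E[V^{\pi_1}(s)\mid\mathcal F_s]\ge(1-\lambda_{n_s})V^{\pi_0}(s)+\lambda_{n_s}\frac{\sum_a\pi_0(a\mid s)Q(s,a)^2}{V^{\pi_0}(s)}\ge V^{\pi_0}(s),$$

where $\lambda_0=0$ and the last step is Jensen's inequality. Apply this at the start state.

**(b)** Let $s$ be the chosen state, and write $\pi_a=\pi_0(a\mid s)$. After action $a$, let $\xi_a$ be the probability of never returning to $s$, and let $g_a\le\xi_a$ be the probability of succeeding without returning. If no successful episode can visit $s$, nothing changes. Otherwise $V^{\pi_0}(s)=\sum_a\pi_ag_a/\sum_a\pi_a\xi_a$.

The last action at $s$ in a successful episode that visits it has law proportional to $\pi_ag_a$. Adopting action $a$ gives value $g_a/\xi_a$. By Cauchy–Schwarz, the mean value at $s$ after an update is

$$\frac{\sum_{a:\,g_a>0}\pi_ag_a^2/\xi_a}{\sum_a\pi_ag_a}\ge\frac{\sum_a\pi_ag_a}{\sum_a\pi_a\xi_a}=V^{\pi_0}(s).$$

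With all other entries fixed, $J$ is a nondecreasing affine function of the value at $s$. Hence $\mathbb EJ(\pi_1)\ge J(\pi_0)$. □
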